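# Nested Prediction Bands for Private Worst-Case Group Optimization: Every Group at Its Own Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on personal data should protect every record and work well for every group. A small group is hard to learn privately even in isolation. It has been unclear whether sharing one model adds a second cost, by making groups pay for each other's privacy. We show that it need not. For any class of bounded predictors, any Lipschitz loss, and any group sizes and privacy budgets, we turn private learners for the individual groups into one private predictor that needs no group labels at test time. On all groups simultaneously, its risk exceeds the optimal worst-group risk by at most a polylogarithmic factor times that group's stand-alone error. The predictor lies outside the class, and this is necessary. For linear models, we determine up to logarithms which per-group errors a private model with $k$ linear features can attain. In particular, two groups can each be easy to learn privately, and be perfectly classified by a common halfspace, while any privately trained halfspace is at chance level on one of them.

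## 1 Introduction

Privacy and fairness are often demanded of the same model, yet private training tends to affect groups unequally (Bagdasaryan et al., 2019). Cairney-Leeming, Sanyal and Lampert (2026) recently showed in experiments that adapting the sampling and clipping of DP-SGD can raise the worst group's accuracy without lowering the average. They also point out that privacy limits how much a small group can contribute. This leaves a basic question: *when groups of very different sizes share one private model, must any of them be worse off than it would be alone?*

We study this question for max-min fairness. Each group has a *stand-alone rate*: the excess error of a private learner that uses only this group's data and serves only this group. Our goal is one model that comes within each group's stand-alone rate of the non-private max-min value. A bound on the worst group alone would be weaker, since it lets every group fall to the rate of the smallest.

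Existing theory gives one common rate, for convex problems with equal group sizes (Zhou and Bassily, 2024). Unequal sizes bring a new difficulty. Hiding the members of a small group takes a lot of noise, while a large group that expects high accuracy can tolerate very little.

Our contributions are:

1. A black-box reduction that gives every group its stand-alone rate simultaneously, up to logarithms (Theorem 1). It covers arbitrary classes, non-convex losses and group-specific privacy budgets, and it needs no extra data.
2. A version for linear models, built from convex programs, that uses one linear feature per noise level (Theorem 2).
3. A matching lower bound for all private algorithms (Theorem 3). It shows that a model with too few features must trade one group's accuracy against another's.

## 2 Worst-Group Optimization

Each group $g\in[G]$ has a distribution $P_g$ on $\mathcal X\times\mathcal Y$ and a dataset of $n_g$ independent records. Let $N=\sum_g n_g$. Group labels are known only during training.

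Let $H$ be a class of functions $\mathcal X\to[0,1]$, taken to be countable to avoid measurability issues. The loss $\ell(v,y)\in[0,1]$ is 1-Lipschitz in the prediction $v$. Write $L_g(f)=\mathbb E_{P_g}\ell(f(x),y)$, and $\hat L_g$ for its empirical version. **Worst-case group optimization (WGO)** competes with
$$\mathrm{OPT}=\inf_{h\in H}\max_g L_g(h).$$
More generally, we call targets $b_1,\dots,b_G$ *feasible* if some $h\in H$ has $L_g(h)\le b_g$ for all $g$.

This setting includes worst-group accuracy. For a binary class, take $\ell(v,y)=\min(|v-y|,1/2)$. This is half the zero-one loss on $H$, and at least half the zero-one loss of any predictor after rounding.

Throughout, $C$ and $c$ denote large and small absolute constants, and $\tilde O$ hides a factor $C\log^C N$. "With high probability" means with probability at least $1-N^{-4}$. We assume that $N$ exceeds a large constant, as our upper bounds are otherwise trivial.

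## 3 Differential privacy

We use the neighboring relation of Zhou and Bassily (2024), with a budget $\varepsilon_g\in(0,1]$ for each group. An algorithm $\mathcal M$ is $(\boldsymbol\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(D)\in O)\le e^{\varepsilon_g}\,\mathbb P(\mathcal M(D')\in O)+\delta$$
for all events $O$, whenever $D'$ arises from $D$ by replacing one record of group $g$. We assume $\delta\le\varepsilon_{\min}/N$.

We use the following standard facts (Dwork and Roth, 2014).

- If replacing a record changes every cost by at most $\kappa$, then sampling proportionally to $e^{-\mathrm{cost}}$ is $(2\kappa,0)$-DP.
- Adding Laplace noise of scale $\Delta/\varepsilon$ to a scalar of sensitivity $\Delta$ is $(\varepsilon,0)$-DP.
- Adding Gaussian noise of standard deviation $2\Delta\sqrt{\log(2/\delta)}/\varepsilon$ to a vector of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.
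- Privacy parameters add under adaptive composition.

**Definition.** An *$(n,\varepsilon,\delta,a)$-learner* for $H$ is an $(\varepsilon,\delta)$-DP algorithm with the following property. Given $n$ independent examples from any distribution $Q$ on $\mathcal X\times[0,1]$, it returns some $f:\mathcal X\to[0,1]$ with
$$\mathbb E_f\,\mathbb E_Q|f(x)-y|\le\inf_{h\in H}\mathbb E_Q|h(x)-y|+a.$$

The best such $a$ for $(n_g,\varepsilon_g,\delta)$ is the stand-alone rate of group $g$. For a binary class, any private agnostic classifier is such a learner once the labels are randomly rounded.

## 4 Private WGO: Single noise level baseline

Consider linear predictors $\langle\theta,x\rangle$ with $\|\theta\|,\|x\|\le1$ and a convex loss. Suppose that group $g$ should come within $\alpha_g$ of its target. A natural method is to compute
$$\hat\theta=\arg\min_{\|\theta\|\le1}\ \tfrac12\|\theta\|^2+\log\sum_g\exp\frac{\hat L_g(\theta)-b_g}{\alpha_g}$$
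and release $\hat\theta+\mathcal N(0,\nu^2I)$.

A record of group $g$ moves $\hat\theta$ by $O(1/(n_g\alpha_g))$ (Appendix E). Up to logarithms, privacy therefore calls for $\nu\ge1/(n_g\varepsilon_g\alpha_g)$. The noise perturbs every prediction by about $\nu$, so accuracy calls for $\nu\le\alpha_g$. We define the **noise interval** of group $g$ as
$$[\beta_g,\alpha_g],\qquad \beta_g=\frac1{n_g\varepsilon_g\alpha_g}.$$

The baseline succeeds if all noise intervals share a point. At the stand-alone rate $\alpha_g=(n_g\varepsilon_g)^{-1/2}$, each interval is a single point, so groups of very different sizes conflict. Section 7 shows that no algorithm with a linear output avoids this conflict.

## 5 Private WGO: Nested bands

Our method fixes the prediction gradually. After $j$ stages, it has published a center $\tau_j:\mathcal X\to[0,1]$ and committed to predict within the band
$$I_j(x)=[\tau_j(x)-s_j,\ \tau_j(x)+s_j],\qquad s_j=\tfrac12(3/4)^j.$$
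For $h\in H$, let $h_j(x)$ be the point of $I_j(x)$ nearest to $h(x)$.

**Narrowing the band:** Each stage publishes a sign $\varphi(x)$ that keeps the upper or the lower three quarters of the band. We maintain that some clipped function $h_j$ nearly meets all remaining targets. A group leaves once $s_j$ falls to roughly its own rate, since later stages can then do it little harm. Thus small groups never take part in the fine decisions, where we could not afford to hide them.

**Private rounding:** The sign $\varphi$ should agree with a good member of $H$ wherever that member is far from the center. We do not know how to select such a member privately. Instead, we use a boosting procedure whose target is never fixed. Each round selects only the labels of a small random subsample and passes them to a stand-alone learner.

Let $T$ be the smallest odd integer above $5\log(2N)$, and let $\kappa_g=c\varepsilon_g/T^2$. Appendix D sets the remaining parameters $m_g$, $e_g=\tilde O(a_g)$ and $\lambda=\tilde O(1)$.

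> **Algorithm 1: Nested Bands.** Input: targets $b_g$ and stand-alone learners with errors $a_g$.
>
> Set $\tau_0\equiv1/2$. Group $g$ is *active* at stage $j$ if $CTa_g\le s_j$. For $j=0,1,\dots$, while some group is active:
>
> 1. Take $m_g$ fresh records from each active group. Release $\tilde L_g=\hat L_g(\tau_j)+\mathrm{Lap}(2/(m_g\varepsilon_g))$.
> 2. On the class $\mathcal U=\{(h_j-\tau_j)/s_j:h\in H\}$, define
> $$q(u)=\max_{g\text{ active}}\frac{\kappa_gm_g}{2s_j}\Big(\tilde L_g+\hat L_g(\tau_j+s_ju)-\hat L_g(\tau_j)-b_g-j\lambda a_g-e_g\Big)_+ .$$
> 3. Take the learner of the active group with the smallest $n_g\varepsilon_ga_g$. Convert it by Lemma 2 into a classifier $\mathcal B$ with threshold $\tau_j$ and margin $s_j/8$.
> 4. Run Algorithm 2 to obtain $\varphi$, giving weight $\kappa_g$ to each record of group $g$. Set $\tau_{j+1}=\tau_j+s_j\varphi/4$.
>
> Return the last center.

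> **Algorithm 2: DP-Round.** Input: points $x_i$ with weights $\kappa_i$, a class $\mathcal U$, a cost $q$ and a classifier $\mathcal B$.
>
> Give each *pair* $\pi=(i,\sigma)$, $\sigma\in\{\pm1\}$, the initial score $w_0(\pi)=1/N$. Define
> $$\Gamma_t(u)=\Big\{(i,\sigma):\sigma u(x_i)\ge\tfrac18+\tfrac t{8T}\Big\},\qquad \Psi_t(u)=q(u)+\sum_{\pi\in\Gamma_t(u)}\kappa_i\log(1+w_t(\pi)).$$
> For $t=0,\dots,T-1$:
>
> 1. Put each pair into a set $S$ independently with probability $p\,\omega(\pi)$, where $\omega(\pi)=\kappa_i\frac{w_t(\pi)}{1+w_t(\pi)}$ and $p=\frac1{8\log(2N)}$.
> 2. For $A\subseteq S$, let $\mathrm{cost}(A)=\inf\{\Psi_t(u):S\cap\Gamma_{t+1}(u)=A\}$, with $\inf\emptyset=\infty$. Draw $A$ with probability proportional to $e^{-\mathrm{cost}(A)}$.
> 3. Run $\mathcal B$ on the examples $(x_i,\sigma)$, $(i,\sigma)\in A$, and release its output $\varphi_t$.
> 4. Obtain $w_{t+1}(\pi)$ by tripling $w_t(\pi)$ if $\varphi_t(x_i)\ne\sigma$, and halving it otherwise.
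>
> Return the majority vote $\varphi$ of $\varphi_0,\dots,\varphi_{T-1}$.

The following is our main result. Its full proof is in Appendices A–D.

**Theorem 1 (Every group at its own rate).** *Suppose that, for each $g$, the class $H$ has an $(n_g,\varepsilon_g,\delta,a_g)$-learner, where $a_g\ge n_g^{-1/2}+(n_g\varepsilon_g)^{-1}$. Then there is an $(\boldsymbol\varepsilon,\delta\varepsilon_{\max}/\varepsilon_{\min})$-DP algorithm that returns one predictor $f:\mathcal X\to[0,1]$ such that, with probability at least $1-1/N$,*
$$L_g(f)\le\mathrm{OPT}+\tilde O(a_g)\qquad\text{for all }g\in[G].$$
*If it is given feasible targets, it instead achieves $L_g(f)\le b_g+\tilde O(a_g)$ for all $g$.*

*Proof sketch.* One record changes $\Psi_t$ by $\tilde O(\kappa_i)$. It enters $S$ with probability at most $\kappa_i$, and it then changes the output law by only a constant factor. This gives privacy.

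For accuracy, the entropy of the choice of $A$ is paid for by the progress of boosting. As a result, a stage raises the best achievable cost by only $\tilde O(\min_gn_g\varepsilon_ga_g/s_j)$, where the minimum is over active groups. One unit of cost is worth $\tilde O(s_j/(n_g\varepsilon_g))$ in the risk of group $g$. Each active group therefore loses $\tilde O(a_g)$ per stage, and there are $O(\log N)$ stages. ∎

The dependence on $a_g$ is optimal up to logarithms, for every class. If group $g$ has the absolute loss and all other groups have zero loss, the task is exactly its stand-alone problem. The assumed lower bound on $a_g$ is the cost of privately estimating a single mean. The second form of the theorem shows that every point of the non-private Pareto frontier of $H$ can be matched at stand-alone rates.

## 6 Relation to Prior Work

The closest work is that of Zhou and Bassily (2024). For convex losses in dimension $d$ and $n$ records per group, they obtain the common rate $n^{-1/2}+\sqrt d/(n\varepsilon)$ up to logarithms. Cairney-Leeming et al. (2026) treat unequal sizes algorithmically, analyze convergence without clipping, and name differing privacy requirements as a future direction. Zhang et al. (2023) obtain rates that depend on each group's size, without privacy.

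Tran et al. (2021) and Xu and Chen (2026) explain the disparate impact of specific private algorithms. Sanyal et al. (2022) prove general lower bounds for long-tailed data, where the minority is hard to learn privately even alone. Theorem 1 says that, up to logarithms, stand-alone hardness is the only statistical obstacle when the form of the predictor is free. Theorem 3 identifies a second obstacle when it is not.

Several of our tools are adapted from earlier work.

- Selecting a labeling before calling a private learner is due to Beimel et al. (2015). It was extended by Alon et al. (2020), and by Li et al. (2025), who score a subsample's labeling on the full data. These results concern one distribution and binary classes.
- Our weights follow smooth boosting (Servedio, 2003), which Bun et al. (2020) made private for given labels. Here the labels are unknown and may change between rounds.
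- Lemma 2 adapts a resampling argument of Bun et al. (2015). Lemma 3 uses the counting argument of Alon et al. (1997), with two-valued witnesses as in Simon (1997). Lemma 5 uses a posterior argument similar to that of Steinke et al. (2023).
- Output perturbation for dimension-free linear learning goes back to Jain and Thakurta (2014). Song et al. (2021) show that constraining the output brings back the dimension, and Arora et al. (2022) give the optimal single-group rate.
- Our lower bound uses fingerprinting (Bun et al., 2014) in its statistical form (Cai et al., 2021). That private learners can gain by leaving the class was first shown by Beimel et al. (2010).

## 7 Noise Level Analysis

We now ask how far a predictor must leave the class. We return to linear models, with $\|\theta\|,\|x\|\le1$ in arbitrary dimension $d$. Predictions lie in $[-1,1]$, the loss is convex, and $\delta>0$.

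A predictor has **width $k$** if it equals $F(Wx)$ for a matrix $W\in\mathbb R^{k\times d}$ and an arbitrary function $F$. This includes every network with $k$ units in its first layer, whatever its depth. Let $\Lambda=(Ck\log(N/\delta))^C$. Proofs are in Appendices E and F.

**Theorem 2 (One feature per noise level suffices).** *Let $\alpha_g\in(0,1]$, and suppose that some set of $k$ numbers meets every noise interval $[\beta_g,\alpha_g]$. Then an $(\boldsymbol\varepsilon,\delta)$-DP algorithm returns a predictor $f$ of width $k$ such that, with probability at least $1-1/N$, we have $L_g(f)\le\mathrm{OPT}+\Lambda\alpha_g$ for all $g$.*

**Theorem 3 (Separated noise levels need separate features).** *Suppose that groups $1,\dots,k+1$ satisfy $\beta_g\le\alpha_g\le1/\Lambda$, and that $\Lambda\alpha_{g+1}\le\beta_g$ for $g\le k$. Let $d\ge\Lambda/\alpha_{k+1}^2$. For every $(\boldsymbol\varepsilon,\delta)$-DP algorithm that returns a matrix $W\in\mathbb R^{k\times d}$, these groups have distributions with $\|x\|\le1$ and $y\in\{\pm1\}$ such that:*

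1. *A single $\theta^\star$ with $\|\theta^\star\|\le1$ satisfies $y\langle\theta^\star,x\rangle\ge\alpha_g$ almost surely in each group $g$.*
2. *With probability at least $0.9$, there is a group on which every classifier $F(Wx)$ has accuracy at most $0.51$.*

*In particular, for the hinge losses $\frac12(\alpha_g-yv)_+$ we have $\mathrm{OPT}=0$, while that group's risk exceeds $\alpha_g/5$.*

The function $F$ may depend on the group. So Theorem 3 also applies to a shared linear representation with a separate head for each task.

**The two theorems match.** Up to a constant factor in $\alpha_g$, each noise interval must be nonempty, whatever the predictor. To see this, apply inequality (1) in Appendix B to $\lceil n_g\varepsilon_g\rceil$ basis vectors. Next, groups with $\alpha_g>1/\Lambda$ can be ignored at the cost of a factor $\Lambda$. For the others, consider the enlarged intervals $[\beta_g/\Lambda,\Lambda\alpha_g]$.

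- If $k+1$ of them are pairwise disjoint, Theorem 3 rules out the errors $\alpha_g/5$.
- Otherwise, greedily choosing right endpoints gives $k$ points that meet them all, and Theorem 2 attains the errors $\Lambda^2\alpha_g$.

**The frontier for linear models.** For $k=1$ and up to logarithms, nontrivial errors are attainable exactly when
$$\alpha_g\,\alpha_{g'}\gtrsim\frac1{n_g\varepsilon_g}\qquad\text{for all }g,g'.$$
For a minority $g$ and a majority $g'$, the constraint does not relax as the majority gains data. With a common budget $\varepsilon$, holding the majority at its stand-alone rate forces a minority error of order $\min\{1,\sqrt{n_{g'}/\varepsilon}/n_g\}$. Without privacy there is no such conflict. Minimizing $\max_g\sqrt{n_g}(\hat L_g(\theta)-b_g)$ meets all feasible targets to within $\tilde O(n_g^{-1/2})$.

**The price of limited width.** Fix $k$ and a common budget $\varepsilon$. In the worst case over group sizes, width $k$ inflates some group's stand-alone rate by a factor
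$$\rho=(N\varepsilon)^{1/(4k+2)},$$
up to logarithms. For the upper bound, use $\alpha_g=\rho/\sqrt{n_g\varepsilon}$ and the levels $\rho^{-2},\rho^{-4},\dots,\rho^{-2k}$. For the lower bound, use $k+1$ groups with $n_g\varepsilon\asymp\rho^{4g-2}$ and $\alpha_g=\rho^{2-2g}/\Lambda$.

## 8 Conclusion and future directions

Groups can share a private model at almost no statistical cost beyond what each would pay alone. This holds for every bounded hypothesis class, but it can require a predictor that combines several noise levels. For linear models, the number of levels determines the necessary width.

The algorithm of Theorem 1 is not computationally efficient in general, and we have not optimized its logarithmic factors. Its reference rate is that of the absolute loss, so it does not capture the faster rates available for some curved losses. As in earlier work on private WGO, group membership itself is not protected. A natural next step is an efficient form of private rounding that uses DP-SGD as its learner.

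## Appendix A: Finding the targets

**Lemma 1.** *Suppose we have $m_g$ records from each group, and numbers $r_g\le1$ with $m_g\varepsilon_gr_g\ge48\log N$. An $(\boldsymbol\varepsilon,0)$-DP algorithm releases a number $t$ with the following property. If $\sup_h|\hat L_g(h)-L_g(h)|\le r_g$ for all $g$, then with high probability $t\le\mathrm{OPT}$ and the targets $t+4r_g$ are feasible.*

*Proof.* Let $\mu(t)=\inf_h\max_g(\hat L_g(h)-t)/r_g$. This function is $N$-Lipschitz, with $\mu(-2)\ge2$ and $\mu(1)\le0$. So the grid of step $1/(4N)$ in $[-2,1]$ contains a point with $|\mu(t)-2|\le1/4$.

Draw $t$ from this grid with probability proportional to $\exp(-24\log N\cdot|\mu(t)-2|)$. A record of group $g$ changes $\mu$ by at most $1/(m_gr_g)$, which gives privacy. Except with probability $(12N+1)N^{-6}$, we obtain $1<\mu(t)<3$.

The lower bound gives $t\le\mathrm{OPT}$, since $t\ge\mathrm{OPT}$ implies $\mu(t)\le1$. The upper bound gives an $h$ with $L_g(h)\le t+4r_g$ for all $g$. ∎

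## Appendix B: Consequences of a stand-alone learner

Fix an $(n,\varepsilon,\delta,a)$-learner with $n\le N$, $\varepsilon\le1$ and $\delta/\varepsilon\le\delta_0\le1/N$.

**Lemma 2.** *For any $\tau:\mathcal X\to[0,1]$ and $\eta>0$, there is an algorithm $\mathcal B$ that maps finite multisets $A$ of examples $(x,\sigma)\in\mathcal X\times\{\pm1\}$ to classifiers, such that:*

*(a) If $A'$ arises from $A$ by adding or removing one example, then $\mathbb P(\mathcal B(A)\in O)\le8(\mathbb P(\mathcal B(A')\in O)+\delta_0)$ for all events $O$.*

*(b) If some $h\in H$ has $\sigma(h(x)-\tau(x))\ge\eta$ on all of $A$, then $\mathcal B(A)$ makes at most $\frac a\eta(n\varepsilon+|A|)$ errors on $A$ in expectation.*

*Proof.* Let $Q_{x,\sigma}$ be uniform on the two examples $(x,\tau(x)+\sigma\eta)$ and $(x,(1+\sigma)/2)$, with labels clipped to $[0,1]$. Let $Q_0$ be uniform on $(x_0,0)$ and $(x_0,1)$ for a fixed $x_0$. Run the learner on $n$ draws from
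$$Q_A=\frac{n\varepsilon\,Q_0+\sum_{(x,\sigma)\in A}Q_{x,\sigma}}{n\varepsilon+|A|}$$
to obtain $f$, and return $\operatorname{sign}(f-\tau)$.

For (b), no label is clipped. The absolute loss of $v\in[0,1]$ under $Q_{x,\sigma}$ equals $(\eta-\sigma(v-\tau(x)))_+$ plus a constant, and under $Q_0$ it is constant. These hinge terms vanish for $h$, and each error of the classifier contributes at least $\eta$. The learner's guarantee gives the claim.

For (a), let $A^+$ be $A$ with one more example. A sample $D^+$ from $Q_{A^+}$ arises from a sample $D$ from $Q_A$ by overwriting $Z$ positions. Here $Z$ is binomial, independent of $D$, and has mean at most $1/\varepsilon$. Let $P(D)$ be the probability of the event $O$ on input $D$. Applying the definition of privacy $Z$ times gives
$$e^{-\varepsilon Z}P(D)-\delta_0\le P(D^+)\le e^{\varepsilon Z}(P(D)+\delta_0).$$
Now take expectations, using $\mathbb Ee^{\varepsilon Z}\le e^2<8$ and $\mathbb Ee^{-\varepsilon Z}\ge e^{-1}$. ∎

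Suppose that $H$ realizes all sign patterns on $d$ points with margin $\eta$ around $\tau$. Run $\mathcal B$ on these points with uniformly random signs. If one example is left out, the output errs on it with probability $1/2$. By (a), the output errs on it with probability at least $1/16-\delta_0\ge1/20$ when it is included. So (b) gives
$$\frac d{20}\le\frac a\eta(n\varepsilon+d).\tag{1}$$

**Lemma 3.** *Suppose also that $a\ge n^{-1/2}+(n\varepsilon)^{-1}$, and let $Ca\le\eta\le1$. On any set of at most $2N$ points, $H$ has an $\ell_\infty$-cover of radius $\eta$ whose logarithmic size is at most*
$$C\log^2N\cdot\min\{n\varepsilon a/\eta,\ na^2/\eta^2\}.$$
*Consequently, let $\psi(v,x,y)\in[0,1]$ be 1-Lipschitz in $v$. On $m\le n$ i.i.d. examples, with high probability, the empirical means of $\psi(h(x),x,y)$ are within $\tilde O(a\sqrt{n/m})$ of their expectations for all $h\in H$.*

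*Proof.* Round every function to the nearest multiple of $1/N$. This moves it by at most $a/2$. A *triple* $(x,t^-,t^+)$ consists of a point and two grid values with $t^+-t^-\ge\eta$. A set of triples with distinct points is *shattered* if each choice of one value per triple is realized by a rounded function. Let $d$ be the size of a shattered set.

*First bound on $d$.* Take $\tau$ at the midpoints. Then (1) applies with margin $\eta/4$, and it gives $d\le160\,n\varepsilon a/\eta$.

*Second bound on $d$.* Let $\gamma=10a/\eta\le1/2$, and draw uniform signs $\sigma_i$. Consider the distribution that picks $i\in[d]$ uniformly and labels $x_i$ by $t_i^{\sigma_i}$ with probability $(1+\gamma)/2$, and by $t_i^{-\sigma_i}$ otherwise. The loss of a prediction $v$ at $x_i$ is at least
$$\tfrac{1-\gamma}2(t_i^+-t_i^-)+\gamma|v-t_i^{\sigma_i}|.$$
Some $h\in H$ has loss within $a$ of the first term at every $x_i$. So the learner satisfies $\frac\gamma d\sum_i\mathbb E|f(x_i)-t_i^{\sigma_i}|\le2a$.

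Flipping $\sigma_i$ changes the law of the sample by a Kullback–Leibler divergence of at most $3n\gamma^2/d$. If $d\ge6n\gamma^2$, Pinsker's inequality bounds the total variation distance by $1/2$. Each expectation is then at least $\eta/4$, which gives the contradiction $2.5a\le2a$. Hence $d\le600\,na^2/\eta^2$.

*Counting.* There are at most $K=2N(N+1)^2$ triples on the given points. Let $\mathcal F$ be a family of rounded functions at pairwise distance at least $\eta$ on these points. We claim that if $|\mathcal F|\ge(3K)^r$, then $\mathcal F$ shatters at least $2^r$ sets, counting the empty set.

This is clear for $r=0$. For $r\ge1$, form at least $|\mathcal F|/3$ disjoint pairs of functions. Each pair determines a triple. So for some triple $(x,t^-,t^+)$, both subfamilies $\mathcal F^\pm=\{f\in\mathcal F:f(x)=t^\pm\}$ have size at least $(3K)^{r-1}$. A set shattered by either subfamily is shattered by $\mathcal F$ and does not involve $x$. If it is shattered by both, its extension by the triple is also shattered by $\mathcal F$. The claim follows by induction.

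If $d$ is the largest size of a shattered set, then at most $(K+1)^d$ sets are shattered. So $\log|\mathcal F|\le C(d+1)\log^2N$. A maximal family $\mathcal F$ covers $H$ with radius $2\eta$. Rescaling $\eta$ proves the covering bound, since both terms of the minimum are at least one.

Finally, Dudley's entropy integral bounds the expected uniform deviation by
$$Ca+\frac{C\log N}{\sqrt m}\int_{Ca}^1\frac{a\sqrt n}\eta\,d\eta=\tilde O\big(a\sqrt{n/m}\big).$$
McDiarmid's inequality adds at most $C\sqrt{\log N/m}$ with high probability. ∎

## Appendix C: Further details for DP-Round

In this appendix there are at most $N$ records, with public weights $\kappa_i\in(0,1]$. We assume that on any $2N$ points, $\mathcal U$ has a cover of radius $1/(16T)$ and size at most $e^V$, where $V\ge1$.

**Lemma 4.** *Suppose that replacing record $i$ changes each $q(u)\ge0$ by at most $\kappa_i$, and that $\mathcal B$ satisfies Lemma 2(a). Suppose also that $\mathcal B(A)$ makes at most $V+|A|/1000$ expected errors on $A$ whenever some $u\in\mathcal U$ has $\sigma u(x)\ge1/8$ on $A$. Then Algorithm 2 is $(CT^2\kappa_i,\ CT\kappa_i\delta_0)$-DP for record $i$, and*
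$$\mathbb E\inf_u\Big[q(u)+\sum_i\kappa_i\mathbf 1\{\varphi(x_i)u(x_i)\le-\tfrac14\}\Big]\le\inf_uq(u)+CV\log^2N.$$

*Proof.* Fix a round $t$ and all earlier outputs. Let $S_0$ be a set of pairs, and let $\pi\notin S_0$. Write $z_0$ and $z_1$ for the weights $e^{-\mathrm{cost}}$ when $S=S_0$ and when $S=S_0\cup\{\pi\}$, and write $Z_0,Z_1$ for their totals. Splitting the functions $u$ according to whether $\pi\in\Gamma_{t+1}(u)$ gives, for $A\subseteq S_0$,
$$z_0(A)=\max\{z_1(A),\ z_1(A\cup\{\pi\})\},\qquad Z_0\le Z_1\le2Z_0.\tag{2}$$

**Privacy.** Let $D$ and $D'$ differ in record $i$. Let $\mu_D$ be the law of $\varphi_t$ given that neither pair of record $i$ is in $S$. Under this condition, the record affects only the values $\Psi_t(u)$. As $w_t\le3^T$, it changes them by at most $3T\kappa_i$. Hence $\mu_D\le e^{6T\kappa_i}\mu_{D'}$.

By (2), adding a pair $\pi$ to $S$ multiplies the probability of each value of $A\setminus\{\pi\}$ by at most two. With Lemma 2(a), it follows that adding one or both pairs of record $i$ gives any event $O$ a probability of at most $C(\mu_D(O)+\delta_0)$. Such an addition occurs with probability at most $2p\kappa_i\le\kappa_i/4$. Therefore
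$$\mathbb P_D(\varphi_t\in O)\le(1+C\kappa_i)\mu_D(O)+C\kappa_i\delta_0,\qquad\mathbb P_{D'}(\varphi_t\in O)\ge(1-\kappa_i/4)\mu_{D'}(O).$$
So each round is $(CT\kappa_i,C\kappa_i\delta_0)$-DP, and we compose over $T$ rounds.

**Accuracy.** For the analysis, fix a choice $u=u(S,A)$ with $S\cap\Gamma_{t+1}(u)=A$ and $\Psi_t(u)\le\mathrm{cost}(A)+1$. Let $W=\omega(\Gamma_t(u))$. Let $M$ be the total $\omega$-weight of the pairs in $\Gamma_{t+1}(u)$ on which $\varphi_t$ errs. We prove four estimates.

*(i) Progress.* A pair that leaves $\Gamma_t(u)$ lowers the potential by at least $\omega(\pi)$, since $\log(1+w)\ge w/(1+w)$. By concavity of the logarithm, each remaining pair raises it by at most $2\omega(\pi)$ if $\varphi_t$ errs, and otherwise lowers it by at least $\omega(\pi)/2$. Thus
$$\Psi_{t+1}(u)\le\Psi_t(u)-\tfrac12W+\tfrac52M.$$

*(ii) Size of $A$.* For each center $v$ of the cover, let $\Gamma(v)$ be the set of pairs with $\sigma v(x_i)\ge\frac18+\frac{t+1/2}{8T}$. If $v$ covers $u$, then $\Gamma_{t+1}(u)\subseteq\Gamma(v)\subseteq\Gamma_t(u)$. By independence and $e-1\le2$,
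$$\mathbb E\exp\big(|S\cap\Gamma(v)|-2p\,\omega(\Gamma(v))\big)\le1.$$
The expected maximum of this exponent over the centers is therefore at most $V$. Hence $\mathbb E|A|\le2p\,\mathbb EW+V$.

*(iii) Cost of selection.* Given $S$, the expected cost of $A$ is at most the minimum cost plus the entropy of $A$. The minimum cost is $\inf\Psi_t$. There are at most $2N$ pairs, so $\sum_A(2N)^{-|A|}\le e$. Gibbs' inequality then bounds the entropy by $1+\log(2N)\,\mathbb E[|A|\mid S]$. Hence
$$\mathbb E\Psi_t(u)\le\inf\Psi_t+2+\log(2N)\,\mathbb E|A|.$$

*(iv) Weight of errors.* Fix $\pi$ and $S_0\not\ni\pi$. If $\pi\in\Gamma_{t+1}(u(S_0,A))$, then $z_1(A\cup\{\pi\})\ge z_0(A)/e$. By (2), selecting $A$ from $S_0$ is then at most $2e$ times as likely as selecting $A\cup\{\pi\}$ from $S_0\cup\{\pi\}$. Apply Lemma 2(a) to the event that $\varphi_t$ errs on $\pi$, sum over $A$, and average over $S_0$. Since $16e<44$,
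$$\mathbb P(\pi\in\Gamma_{t+1}(u),\text{ error on }\pi\mid\pi\notin S)\le44\,\mathbb P(\pi\in A,\text{ error on }\pi\mid\pi\in S)+8\delta_0.$$
The same bound holds trivially when the left side is conditioned on $\pi\in S$. It therefore holds with the left side unconditioned. Multiply by $\mathbb P(\pi\in S)=p\,\omega(\pi)$ and sum over $\pi$. Since $u$ has margin at least $1/8$ on $A$, we get
$$p\,\mathbb EM\le44\big(V+\mathbb E|A|/1000\big)+16.$$

Now combine (i)–(iv). The total coefficient of $\mathbb EW$ is $2p\log(2N)-\frac12+0.22<0$. Thus
$$\mathbb E\inf\Psi_{t+1}\le\inf\Psi_t+CV\log N.$$
At the start, $\Psi_0\le q+1$. At the end, suppose that $\varphi(x_i)u(x_i)\le-1/4$. Then the pair $(i,-\varphi(x_i))$ lies in $\Gamma_T(u)$, and more than half of the rounds erred on it. Its score is at least $(3/2)^{T/2}/N\ge2$, so it contributes at least $\kappa_i$ to $\Psi_T(u)$. Summing over the rounds proves the lemma. ∎

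The next lemma passes from the sample to the population, uniformly over the unpublished function $u$.

**Lemma 5.** *Let the records be independent, with laws $P_i$, and let $\varphi:\mathcal X\to\{\pm1\}$ be the output of any $(1,1/N)$-DP algorithm. Then*
$$\mathbb E\Big(\sup_u\sum_i\kappa_i\Big[P_i(\varphi u\le-\tfrac12)-14\cdot\mathbf 1\{\varphi(x_i)u(x_i)\le-\tfrac14\}\Big]\Big)_+\le CV.$$

*Proof.* Draw two copies of each record, and let a uniform bit $B_i$ select the one used for training. By Jensen's inequality, we may replace $P_i(\cdot)$ by the indicator at the unused copy. Condition on all the copies and take a cover of $\mathcal U$ on them.

For a center $v$, let $\chi_v=\mathbf 1\{\varphi v\le-3/8\}$. Let $Y_{i,v}$ be the value of $\chi_v$ at the unused copy minus 14 times its value at the used copy. The radius of the cover is at most $1/8$, so the supremum is at most $\max_v\sum_i\kappa_iY_{i,v}$.

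Call $i$ *good* if $\mathbb P(B_i=1\mid\varphi,B_{<i})\in[1/8,7/8]$. Let $E$ be the event that this probability exceeds $7/8$. It depends only on $(\varphi,B_{<i})$, so privacy gives
$$\tfrac78\mathbb P(E)\le\mathbb P(E,B_i=1)\le e\,\mathbb P(E,B_i=0)+\tfrac1{2N}\le\tfrac e8\mathbb P(E)+\tfrac1{2N}.$$
Hence $\mathbb P(E)\le1/N$, and the other tail is symmetric. The indices that are not good therefore contribute at most 2 in expectation.

For a good index,
$$\mathbb E[e^{Y_{i,v}/10}\mid\varphi,B_{<i}]\le\max\{1,\ \tfrac78e^{0.1}+\tfrac18e^{-1.4}\}=1.$$
By Jensen's inequality, the same holds for $\kappa_iY_{i,v}$. Iterating gives $\mathbb E\exp(\frac1{10}\sum_{i\text{ good}}\kappa_iY_{i,v})\le1$. So the positive part of the maximum over centers has expectation at most $10\log(e^V+1)$. ∎

## Appendix D: Proof of Theorem 1

Discard the groups with $a_g\ge1/(C\log^CN)$, for which the claim is trivial. This can only lower $\mathrm{OPT}$. Since $a_g\ge N^{-1/2}$, Algorithm 1 has at most $J=\lceil2\log N\rceil$ stages.

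We will run it $\lceil\log N\rceil$ times. Split each group into $O(\log^2N)$ blocks of equal size $m_g$: one for each stage of each run, one for the targets, and one for a final selection. If no targets are given, Lemmas 1 and 3 provide, up to a failure probability of $O(N^{-3})$, feasible targets $b_g\le\mathrm{OPT}+\tilde O(a_g)$.

**Hypotheses of Lemma 4.** Let $\delta_0=\delta/\varepsilon_{\min}$. Consider stage $j$, and write $u_h=(h_j-\tau_j)/s_j$. Once $\tilde L_g$ is released, a record of group $g$ changes the bracket in $q$ by at most $2s_j/m_g$. It thus changes $q$ by at most $\kappa_g$.

If $\sigma u_h(x)\ge1/8$, then $\sigma(h(x)-\tau_j(x))\ge s_j/8$. A cover of $H$ with radius $s_j/(16T)$ yields a cover of $\mathcal U$ with radius $1/(16T)$. The learner chosen in step 3 has error at most $s_j/(CT)$. So Lemmas 2 and 3 give all the remaining hypotheses, with
$$V=\tilde O\Big(\min_{g\text{ active}}n_g\varepsilon_ga_g/s_j\Big).$$
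In particular,
$$\frac{s_jV}{\kappa_gm_g}=\tilde O(a_g)\qquad\text{for every active }g.\tag{3}$$

**Privacy.** For a record of group $g$, step 1 costs $\varepsilon_g/2$. By Lemma 4 and the choice of $\kappa_g$, step 4 costs $(\varepsilon_g/2,\varepsilon_g\delta_0)$. Each record belongs to only one block, so this is its total cost. In particular, each stage is $(1,1/N)$-DP.

**Accuracy.** We maintain the following invariant. At the start of stage $j$, some $h\in H$ satisfies
$$L_g(h_j)\le b_g+j\lambda a_g$$
for all groups that were active in every earlier stage. For $j=0$, this is feasibility.

Condition on a history in which the invariant holds at stage $j$. The band is then fixed, and the block is fresh. By Lemma 3 and the Laplace tail bound, we can choose $e_g=\tilde O(a_g)$ so that, with high probability,
$$\big|\tilde L_g+\hat L_g(h_j)-\hat L_g(\tau_j)-L_g(h_j)\big|\le e_g\qquad\text{for all }h\in H.$$
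When this holds for all active groups, $\inf q=0$.

Apply Markov's inequality to the nonnegative excess over $\inf q$ in Lemma 4, and to the quantity in Lemma 5. With total probability at least $1-1/(10J)$, the estimates above hold and some $h\in H$ satisfies
$$q(u_h)+\sum_{g\text{ active}}\kappa_gm_g\,P_g(\varphi u_h\le-\tfrac12)=\tilde O(V).\tag{4}$$

The bands are nested. The functions $h_{j+1}$ and $h_j$ agree unless $\varphi u_h<-1/2$, and they never differ by more than $s_j/2$. So for each active group,
$$L_g(h_{j+1})\le b_g+j\lambda a_g+2e_g+\frac{2s_j}{\kappa_gm_g}\,q(u_h)+s_jP_g(\varphi u_h\le-\tfrac12).$$
By (3) and (4), the last three terms are $\tilde O(a_g)$, with a factor that does not depend on $\lambda$. Taking $\lambda$ to be this factor preserves the invariant.

Thus the invariant holds throughout a run with probability at least $0.9$. Let $j$ be the first stage at which group $g$ is inactive. The output $f$ and the function $h_j$ both lie in the band $I_j$, and $s_j<CTa_g$. Hence
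$$L_g(f)\le b_g+(J\lambda+2CT)a_g.\tag{5}$$

**Selection.** Except with probability $N^{-2}$, at least one run satisfies (5) for all groups. On the last block, release every run's empirical loss on every group, with Laplace noise of scale $\lceil\log N\rceil/(m_g\varepsilon_g)$. This is $(\boldsymbol\varepsilon,0)$-DP. Each estimate has error $\tilde O(a_g)$ with high probability. Return a run whose estimates satisfy (5) up to this error, or any run if none does. A union bound completes the proof. ∎

## Appendix E: Proof of Theorem 2

**Stability.** We use a standard argument for regularized saddle points (compare Zhou and Bassily, 2024). Let $\theta$ minimize $\frac12\|\theta\|^2+\log\sum_ge^{F_g(\theta)}$ over the unit ball, with all $F_g$ convex. Let $\theta'$ be the minimizer after one $F_g$ is replaced by a convex function $F_g+\Delta$, where $|\Delta|\le\kappa$ and $\Delta$ is $\kappa$-Lipschitz.

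Write the logarithm as the maximum of $\sum_g\mu_gF_g+\mathrm{Entropy}(\mu)$ over the simplex, and let $(\theta,\mu)$ and $(\theta',\mu')$ be the two saddle points. Entropy is 1-strongly concave in the $\ell_1$ norm. Adding the four optimality inequalities gives
$$\|\theta-\theta'\|^2+\|\mu-\mu'\|_1^2\le\mu'_g\Delta(\theta)-\mu_g\Delta(\theta')\le\kappa\big(\|\theta-\theta'\|+\|\mu-\mu'\|_1\big).$$
Hence $\|\theta-\theta'\|\le2\kappa$.

**Algorithm.** Discard the groups with $\alpha_g\ge1/\Lambda$. Let $\nu_1>\dots>\nu_k$ be the given numbers. Assign each group an index $j(g)$ with $\beta_g\le\nu_{j(g)}\le\alpha_g$, and drop unused levels. Note that $\alpha_g\ge(n_g\varepsilon_g)^{-1/2}$.

Split each group into $k+1$ blocks of size $m_g$. By the standard Rademacher bound for linear classes, a bounded 2-Lipschitz function of $\langle\theta,x\rangle$ has, with high probability, uniform deviation at most $e_g=C\sqrt{\log N/m_g}$ over the unit ball. Lemma 1 on the first block then gives feasible targets $b_g\le\mathrm{OPT}+\tilde O(k\alpha_g)$.

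Start with $I_0(x)=[-1,1]$, and define
$$L_{g,j}(\theta)=\mathbb E_{P_g}\big[\ell(\langle\theta,x\rangle,y)+\operatorname{dist}(\langle\theta,x\rangle,I_j(x))\big].$$
The integrand is convex, 2-Lipschitz and at most 3. Let $b_{g,j}=b_g+j\big(2e_g+(3+\log N)\alpha_g\big)$. For $j=1,\dots,k$, use a fresh block to compute
$$\theta_j=\arg\min_{\|\theta\|\le1}\ \tfrac12\|\theta\|^2+\log\sum_{g:\,j(g)\ge j}\exp\frac{\hat L_{g,j-1}(\theta)-b_{g,j-1}-e_g}{\alpha_g}.$$
Release $w_j=\theta_j+\mathcal N(0,\tilde\nu_j^2I)$, where $\tilde\nu_j=Ck\nu_j\sqrt{\log(2/\delta)}$. Set $\rho_j=C\tilde\nu_j\sqrt{\log N}$. Let $I_j(x)$ be the projection of the interval $[\langle w_j,x\rangle-\rho_j,\langle w_j,x\rangle+\rho_j]$ onto $I_{j-1}(x)$.

The output $f(x)$ is the point of $I_{k-1}(x)$ nearest to $\langle w_k,x\rangle$. It has width $k$ and lies in every $I_j(x)$.

**Privacy.** A record of a group with $j(g)\ge j$ moves $\theta_j$ by at most $8/(m_g\alpha_g)\le Ck\varepsilon_g\beta_g$. Since $\beta_g\le\nu_j$, the Gaussian mechanism gives $(\varepsilon_g,\delta)$-DP. Each record is used once.

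**Accuracy.** Let $\theta_0$ witness feasibility. We show by induction that $L_{g,j}(\theta_j)\le b_{g,j}$ whenever $j(g)\ge j$. At $\theta_{j-1}$, the objective of stage $j$ is at most $\frac12+\log N$. So
$$L_{g,j-1}(\theta_j)\le b_{g,j-1}+2e_g+(1+\log N)\alpha_g.$$
If $|\langle w_j-\theta_j,x\rangle|\le\rho_j$, then the point of $I_{j-1}(x)$ nearest to $\langle\theta_j,x\rangle$ belongs to $I_j(x)$, and the distance term is unchanged. By the Gaussian tail bound and Markov's inequality, with high probability this fails on a set of $P_g$-measure at most $1/N$. The risk then grows by at most $2/N\le2\alpha_g$, which completes the induction.

Finally, for $j=j(g)$ the interval $I_j(x)$ has length at most $2\rho_j$, and $\nu_j\le\alpha_g$. Hence
$$L_g(f)\le L_{g,j}(\theta_j)+2\rho_j\le\mathrm{OPT}+\Lambda\alpha_g.$$
A union bound over the $O(N^2)$ high-probability events finishes the proof. ∎

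## Appendix F: Proof of Theorem 3

Let $K=k+1$. Any further groups receive fixed records with zero loss. The assumptions imply $\Lambda^2\le\alpha_K^{-2}\le N$. By padding with zero coordinates, we may take $d=\lceil\Lambda/\alpha_K^2\rceil\le N^2$, so that $\delta\sqrt d\le\varepsilon_{\min}$. We extend the algorithm to all inputs by first projecting each $x$ onto the unit ball.

**Distributions.** Draw $u_1,\dots,u_K$ independently from $\mathcal N(0,I/d)$. Let $\lambda_g=8\sqrt K\alpha_g$ and $B=400\sqrt K$. A record of group $g$ has a uniform label $y\in\{\pm1\}$ and
$$2x=\lambda_g\Big(y\,u_g+B\sum_{h>g}\xi_h(u_h-u_g)\Big)+z,\tag{6}$$
with independent $\xi_h\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,I/d)$.

With probability at least $0.99$, the matrix $(u_1,\dots,u_K)$ has all its singular values in $[1/2,2]$. In that case, some $\theta^\star$ in the unit ball has $\langle\theta^\star,u_h\rangle=1/(2\sqrt K)$ for all $h$. Then
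$$y\langle\theta^\star,x\rangle=2\alpha_g+y\langle\theta^\star,z\rangle/2.$$
We have $d\alpha_g^2\ge\Lambda$ and $\alpha_g\le1/\Lambda$. Gaussian tail bounds therefore show that $\|x\|\le1$ and $y\langle\theta^\star,x\rangle\ge\alpha_g$, except with probability $N^{-2}$.

Let $P_g$ be the law (6) conditioned on these two properties. Then claim 1 holds. The conditioning changes the law of the dataset by at most $1/N$ in total variation, and any accuracy by at most $N^{-2}$. We analyze (6) from now on.

**What privacy allows.** Let $\Pi$ be the projection onto the row space of $W$. Fix $h\le k$ and write $u=u_h$. Let $c_i$ be the coefficient of $u$ in (6) for record $i$, and let $z_i$ be that record's noise. Define
$$v=\frac{\Pi u}{\sqrt{\|\Pi u\|^2+k/d}},\qquad r=u-\sum_ic_iz_i.$$
Since $\|\Pi u\|\le\langle v,u\rangle+\sqrt{k/d}$,
$$\mathbb E\|\Pi u\|\le\sqrt{k/d}+\mathbb E\langle v,r\rangle+\sum_i\mathbb E\big[c_i\langle v,z_i\rangle\big].\tag{7}$$

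Condition on all labels, all $\xi$ variables, and the vectors $u_{h'}$ with $h'\ne h$. The Gaussian vector $r$ is uncorrelated with every $c_iu+z_i$. It is thus independent of the data and of $\Pi$. With $R=1+\sum_ic_i^2$, we have
$$r\sim\mathcal N(0,RI/d),\qquad u=\frac1R\Big(r+\sum_ic_i(c_iu+z_i)\Big).$$
Gaussian integration by parts in $r$, with the data and $\Pi$ fixed, gives
$$\mathbb E\langle v,r\rangle=\tfrac1d\,\mathbb E\operatorname{div}_uv\le\sqrt{k/d}.$$

Next, let $Y=c_i\langle v,z_i\rangle$ for a record $i$ of group $g$. Define $Y'$ in the same way, but with the algorithm run after this record is replaced by a fixed one. The resulting vector $v$ is independent of $z_i$ and has norm at most one. So $\mathbb EY'=0$ and $\mathbb E|Y'|\le\mathbb E|c_i|/\sqrt d$.

Both $|Y|$ and $|Y'|$ are at most $|c_i|\|z_i\|$. Condition on everything but the algorithm's randomness, and integrate the privacy inequality over the tails of the positive and negative parts. Taking expectations, we obtain
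$$\mathbb EY\le\mathbb EY'+2\varepsilon_g\mathbb E|Y'|+2\delta\,\mathbb E\big[|c_i|\|z_i\|\big]\le4\varepsilon_g\mathbb E|c_i|/\sqrt d.$$

Now $c_i=0$ in the groups $g>h$, and $\mathbb E|c_i|\le CK^{3/2}\alpha_g$ in the others. Also, $n_g\varepsilon_g\alpha_g=1/\beta_g\le1/\beta_h$ for $g\le h$. So (7) gives $\sqrt d\,\mathbb E\|\Pi u_h\|\le CK^3/\beta_h$. By Markov's inequality, with probability at least $0.95$,
$$\sqrt d\,\|\Pi u_h\|\le CK^4/\beta_h\qquad\text{for all }h\le k.\tag{8}$$

**What accuracy requires.** Assume (8), and suppose that every group has a classifier $F(Wx)$ with accuracy above $0.505$ under (6). Given $y$, the vector $2x$ is Gaussian with mean $y\lambda_gu_g$ and covariance
$$\Sigma_g=I/d+\lambda_g^2B^2\sum_{h>g}(u_h-u_g)(u_h-u_g)^\top.$$
The best accuracy attainable from $Wx$ is $\Phi\big(\max_w\lambda_g\langle w,u_g\rangle/\sqrt{w^\top\Sigma_gw}\big)$. Here $w$ ranges over the row space of $W$, and $\Phi$ is the standard normal distribution function. The maximum must exceed $1/100$. So the row space contains a vector $w_g$ with
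$$\langle w_g,u_g\rangle=1,\qquad\|w_g\|\le100\lambda_g\sqrt d,\qquad\sum_{h>g}\big(\langle w_g,u_h\rangle-1\big)^2\le\frac1{16K}.$$
For $h<g$, inequality (8) and the separation of the intervals give
$$|\langle w_g,u_h\rangle|\le\|w_g\|\,\|\Pi u_h\|\le CK^5\alpha_g/\beta_h\le CK^5/\Lambda\le\frac1{4K}.$$

Thus the $K\times K$ matrix $(\langle w_g,u_h\rangle)_{g,h}$ is within Frobenius distance $1/\sqrt8<1/2$ of the upper triangular all-ones matrix. The inverse of the latter is the identity minus a shift, which has operator norm at most 2. So our matrix is invertible. But all $K=k+1$ vectors $w_g$ lie in a space of dimension at most $k$, a contradiction.

By averaging, we can fix $u_1,\dots,u_K$ that satisfy the singular value condition and for which (8) holds with probability at least $0.94$. Passing from (6) to the distributions $P_g$ proves claim 2. Finally, an error rate of at least $0.49$ forces a hinge risk of at least $0.245\,\alpha_g>\alpha_g/5$. ∎
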